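\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[An Arc Length Proof for Dynamic Triggering]{An Arc Length Proof of the Stability Theorem \\ for Dynamic Triggering Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Girard's theorem on dynamic event triggering mechanisms. Given an ISS-Lyapunov function, and under Lipschitz assumptions on the system and on the gain, the closed loop converges to the origin. As long as the sampled state is non-zero, its inter-execution times have a positive lower bound, uniform on compact sets of initial states. The proof consists of a sign check at a minimum of the internal variable and a triangle inequality for the length of the trajectory between two events. It needs neither the Comparison Lemma nor the stability theorem for static mechanisms, and it yields the constant that is usually obtained from a Riccati equation. The same proof applies to linear systems with a quadratic triggering signal. A scalar example shows that the constant is approached for large values of a design parameter.
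\end{abstract}

\maketitle

\section{Introduction}

An event-triggered controller holds its output until a rule, the event triggering mechanism (ETM), requests an update. Two things must be proved about such a rule: that it stabilizes the plant, and that it leaves a minimum time between updates. Tabuada~\cite{tabuada2007} proved both for a static ETM, which fires when a certain signal reaches zero. Girard~\cite{girard2015} proved both for a dynamic ETM, which feeds that signal to a filter and lets it become negative for a while. His main result, \cite[Theorem~3]{girard2015}, is the subject of this paper.

The proof in~\cite{girard2015} combines a Lyapunov function with three other ingredients. The Comparison Lemma shows that the state of the filter is non-negative. An argument by contradiction, in two cases, shows that the dynamic ETM does not fire before the static one. The time bound is then imported from \cite[Theorem~III.1]{tabuada2007}, where the ratio $\|e\|/\|x\|$ of the sampling error to the state is differentiated and compared with the solution of a Riccati equation; see \cite[Lemma~1]{postoyan2011} for a general form of this method. For the static ETM, a more elementary argument is used by Liu and Jiang~\cite{liu2015} (see also~\cite{jiang2026}): one finds a ball around the last sample in which no event can occur, and divides its radius by a bound on the speed. Related estimates of the increment of the state are used for linear systems in~\cite{baloul2026}. The ball argument can replace the third ingredient, at some cost in the constant, but it leaves the first two in place.

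In this paper, we replace the three ingredients by two observations of a few lines each. First, inspecting a minimum of the filter state shows both that this state is non-negative and that the signal is non-positive at each event. Second, if the trajectory between two events has length $\ell$, then its speed is at most a constant times $\ell$, so that its duration is at least the inverse of that constant. The Lyapunov function is Girard's, and the first observation extends the sign argument that he uses for $\theta=0$ in \cite[Proposition~2]{girard2015}. The second observation is, like the ball argument, a comparison of distance with speed. Using the length removes the need for a ball and an exit time, and recovers Tabuada's constant exactly. We do not know of an earlier use of the length for this purpose.

Section~\ref{sec:2} contains the statement and the complete proof for nonlinear systems; only the basic existence, uniqueness and continuation theorems for differential equations are taken for granted. Section~\ref{sec:3} treats linear systems. Section~\ref{sec:example} tests the constant on an example.

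\paragraph*{Notation} We write $\R_0^+=[0,+\infty)$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\R_0^+$. A map is Lipschitz continuous on compacts if its restriction to each compact subset of its domain is Lipschitz. Results of~\cite{girard2015} are numbered as in the full version of that paper.

\section{Triggering Mechanisms for Nonlinear Systems}
\label{sec:2}

The setting is that of~\cite{tabuada2007,girard2015}. A plant $\dot x=f(x,u)$, with $x\in\R^n$ and $u\in\R^m$, is controlled by a feedback $k:\R^n\to\R^m$. Throughout, $f$ and $k$ are Lipschitz continuous on compacts. The input is updated at \emph{execution times} $(t_i)_{i\in\I}$, where $t_0=0$ and $\I$ is $\N$ or a finite initial segment of $\N$. From $t_i$ until the next update we have $u=k(x(t_i))$, that is,
\begin{equation}
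\label{eq:sys}
\dot x=f(x,k(x+e)),\qquad e(t)=x(t_i)-x(t).
\end{equation}
We suppose that a function $V$ of the following kind is given.

\begin{definition}
\label{def:iss}
An \emph{ISS-Lyapunov function} (ISS stands for input-to-state stability) is a continuously differentiable function $V:\R^n\to\R_0^+$ such that, for some $\underline\alpha,\overline\alpha,\alpha,\gamma\in\mathcal K_\infty$ and all $x,e\in\R^n$,
\begin{gather*}
\underline\alpha(\|x\|)\le V(x)\le\overline\alpha(\|x\|),\\
\nabla V(x)\cdot f(x,k(x+e))\le-\alpha(\|x\|)+\gamma(\|e\|).
\end{gather*}
\end{definition}

\subsection{The triggering signal}

For a parameter $\sigma\in(0,1)$, define the triggering signal and the gain by
$$
g(x,e)=\sigma\alpha(\|x\|)-\gamma(\|e\|),\qquad \rho(s)=\alpha^{-1}(\gamma(s)/\sigma).
$$
Definition~\ref{def:iss} gives
\begin{equation}
\label{eq:diss}
\nabla V(x)\cdot f(x,k(x+e))+g(x,e)\le-(1-\sigma)\alpha(\|x\|).
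\end{equation}
We assume that $\rho$ is Lipschitz continuous on compacts. This holds for every $\sigma$ under the hypothesis of~\cite{girard2015} that $\alpha^{-1}$ and $\gamma$ are Lipschitz continuous on compacts. Then, for each $r\ge0$, there are $L>0$ and $M\ge0$ such that, for $\|x\|\le r$ and $\|e\|\le 2r$,
\begin{gather}
\label{eq:L}
\|f(x,k(x+e))\|\le L(\|x\|+\|e\|),\\
\label{eq:M}
g(x,e)\le0\ \Longrightarrow\ \|x\|\le M\|e\|.
\end{gather}
Indeed, $V$ cannot increase along the solution of $\dot x=f(x,k(x))$ issued from the origin, so $f(0,k(0))=0$ and (\ref{eq:L}) is a Lipschitz estimate. So is (\ref{eq:M}), since $g(x,e)\le0$ means $\|x\|\le\rho(\|e\|)$, and $\rho(0)=0$. These estimates come from~\cite{tabuada2007}; estimates of this form are taken as hypotheses in \cite[Assumption~2]{postoyan2011}.

\subsection{The dynamic mechanism}

Let $\beta\in\mathcal K_\infty$ be locally Lipschitz continuous and let $\eta_0,\theta\in\R_0^+$. The internal variable of Girard's ETM is the continuous solution of
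\begin{equation}
\label{eq:eta}
\dot\eta=-\beta(\eta)+g(x,e),\qquad \eta(0)=\eta_0.
\end{equation}
We set $\beta=0$ on $(-\infty,0)$, so that (\ref{eq:eta}) makes sense before $\eta$ is known to be non-negative.

Given $t_i$, $x(t_i)$ and $\eta(t_i)$, we call \emph{held solution} the maximal solution of (\ref{eq:sys}) and (\ref{eq:eta}) when no further update is made. It is unique and continuously differentiable on an interval $[t_i,T_i)$, and $T_i=+\infty$ if it is bounded. Along it we write $g(t)$ for $g(x(t),e(t))$. The ETM is
\begin{equation}
\label{eq:dynamic}
t_{i+1}=\inf E_i,\qquad E_i=\{t\in(t_i,T_i)\mid \eta(t)+\theta g(t)\le0\}.
\end{equation}
Thus $e(t_{i+1})$ and $g(t_{i+1})$ denote below the values before the update, which are written as left limits in~\cite{girard2015}. If $E_i$ is empty, then $t_i$ is the last execution time and we put $t_{i+1}=T_i$.

As in~\cite{girard2015}, we make the standing assumption that $x(t_i)\ne0$ for all $i\in\I$. Should a sample vanish, one simply stops updating: $x$ then stays at the origin and $\eta$ tends to zero according to $\dot\eta=-\beta(\eta)$. The proof below still applies to all earlier intervals.

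Here is the first observation.

\begin{lemma}
\label{lem:min}
If $\eta(t_i)\ge0$, then $\eta>0$ on $(t_i,t_{i+1})$. If moreover $E_i\neq\emptyset$, then $g(t_{i+1})\le0$.
\end{lemma}

\begin{proof}
Suppose that $\eta(t)\le0$ for some $t\in(t_i,T_i)$. Since $\eta(t)\le\eta(t_i)$, the minimum of $\eta$ over $[t_i,t]$ is attained at some $s>t_i$. There $\eta(s)\le0$ and $g(s)=\dot\eta(s)\le0$, so $s\in E_i$. Hence $t\ge s\ge t_{i+1}$, which proves the first claim.

Now let $t\in E_i$. There is $s\in[t_{i+1},t]$ with $g(s)\le0$: take the point just found if $\eta(t)\le0$, and $s=t$ otherwise. Letting $t$ tend to $\inf E_i$ gives the second claim, by continuity of $g$.
\end{proof}

\subsubsection{Stability analysis}

The second observation is a statement about curves, which does not involve the ETM.

\begin{proposition}
\label{pro:length}
Let $t_i\le t_{i+1}$ be real numbers, let $x:[t_i,t_{i+1}]\to\R^n$ be continuously differentiable with $x(t_i)\ne0$, and let $e(t)=x(t_i)-x(t)$. If $\|\dot x\|\le L(\|x\|+\|e\|)$ on this interval and $\|x(t_{i+1})\|\le M\|e(t_{i+1})\|$, where $L>0$ and $M\ge 0$, then
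\begin{equation}
\label{eq:tau}
t_{i+1}-t_i\ge\tau,\qquad\text{where }\ \tau=\frac1{L(1+M)}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\ell=\int_{t_i}^{t_{i+1}}\|\dot x\|\,dt$. A chord is no longer than its arc, so $\|x(t_{i+1})\|\le M\ell$ and, for all $t\in[t_i,t_{i+1}]$,
$$
\|x(t)\|+\|e(t)\|\le\|x(t_{i+1})\|+\underbrace{\|x(t_{i+1})-x(t)\|+\|x(t)-x(t_i)\|}_{\le\,\ell}\le(1+M)\ell.
$$
Taking $t=t_i$ shows that $\ell>0$. Integrating the bound on $\|\dot x\|$ gives $\ell\le L(1+M)\,\ell\,(t_{i+1}-t_i)$, and we cancel $\ell$.
\end{proof}

We can now prove \cite[Theorem~3]{girard2015}, with a weaker hypothesis on the gain and an explicit bound.

\begin{theorem}
\label{th:stab}
Let $V$ be an ISS-Lyapunov function and $\sigma\in(0,1)$. Assume that $f$, $k$ and $\rho$ are Lipschitz continuous on compacts, as is the case when $f$, $k$, $\alpha^{-1}$ and $\gamma$ are. Let $\beta\in\mathcal K_\infty$ be locally Lipschitz continuous, let $\eta_0,\theta\in\R_0^+$, and let $S\subset\R^n$ be compact and non-empty. Put $\mu=\max_SV+\eta_0$, and let $L$, $M$ satisfy (\ref{eq:L}) and (\ref{eq:M}) for $r=\underline\alpha^{-1}(\mu)$.

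Then, for every $x(0)\in S$, under the standing assumption $x(t_i)\neq0$, the solution of (\ref{eq:sys}), (\ref{eq:eta}), (\ref{eq:dynamic}) exists for all $t\ge0$ and satisfies (\ref{eq:tau}) for all $i\in\I$. Moreover, $x(t)\to0$ and $\eta(t)\to0$ as $t\to+\infty$.
\end{theorem}

\begin{proof}
Following~\cite{girard2015}, let $W(x,\eta)=V(x)+\eta$. By (\ref{eq:diss}) and (\ref{eq:eta}), every held solution satisfies
\begin{equation}
\label{eq:W}
\dot W\le-(1-\sigma)\alpha(\|x\|)-\beta(\eta)\le0.
\end{equation}
The set $\Omega=\{(x,\eta)\mid\eta\ge0,\ W(x,\eta)\le\mu\}$ is compact and contains $(x(0),\eta_0)$, and $\|x\|\le r$ on $\Omega$.

Suppose that $(x(t_i),\eta(t_i))\in\Omega$. By Lemma~\ref{lem:min} and (\ref{eq:W}), the solution stays in $\Omega$ on $[t_i,t_{i+1})$. If $E_i$ is empty, the held solution is therefore bounded, and $t_{i+1}=+\infty$. Otherwise the solution lies in $\Omega$ on $[t_i,t_{i+1}]$, so that $\|x\|\le r$ and $\|e\|\le2r$ there, and $g(t_{i+1})\le0$ by Lemma~\ref{lem:min}. Then (\ref{eq:L}) and (\ref{eq:M}) supply the hypotheses of Proposition~\ref{pro:length}. By induction, (\ref{eq:tau}) holds for all $i\in\I$. In particular, the solution exists and lies in $\Omega$ for all $t\ge0$.

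Along the solution, $W$ is continuous, non-negative and non-increasing. Suppose that its limit $w$ is positive. On the compact set $\Omega\cap\{W\ge w\}$, which does not contain the origin, the middle term of (\ref{eq:W}) is at most a negative constant. This forces $W\to-\infty$, a contradiction. Hence $W\to0$, and so $x(t)\to0$ and $\eta(t)\to0$.
\end{proof}

\subsubsection{Comments on the proof}

The proof is complete, and the following remarks play no part in it.

\begin{remark}
We never assumed that $t_{i+1}>t_i$; this is part of the conclusion of Proposition~\ref{pro:length}. The point matters when $\theta=0$ and $\eta(t_i)=0$, for then the quantity tested in (\ref{eq:dynamic}) already vanishes at $t_i$. Also, (\ref{eq:W}) gives $\underline\alpha(\|x(t)\|)+\eta(t)\le\overline\alpha(\|x(0)\|)+\eta_0$, which is stability in the sense of Lyapunov.
\end{remark}

\begin{remark}
The constant $\tau$ is the time taken by the solution of $\dot y=L(1+y)^2$ to go from $0$ to $1/M$. It is therefore the bound that the method of~\cite{tabuada2007} extracts from (\ref{eq:L}) and (\ref{eq:M}). The ball argument, applied directly to the same estimates, uses the radius $\|x(t_i)\|/(1+M)$ and the speed bound $L\|x(t_i)\|(3+M)/(1+M)$. It gives the smaller constant $1/(L(3+M))$.
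\end{remark}

\begin{remark}
There is a reason for placing the Lipschitz assumption on $\rho$. If $V$ is continuously differentiable at the origin, then $\nabla V(0)=0$, so that $\alpha(\|x\|)\le L\|\nabla V(x)\|\|x\|=o(\|x\|)$ and $\alpha^{-1}$ is not Lipschitz near $0$. Read literally, the hypotheses of \cite[Theorem~3]{girard2015} are thus incompatible at the origin. We have made no use of this: the hypothesis on $\rho$ is met, for instance, in Section~\ref{sec:example}.

One may instead keep the hypothesis on $\alpha^{-1}$ and $\gamma$, and ask that $V$ be continuous, and continuously differentiable away from the origin, like $V(x)=\|x\|$. Our proof covers this reading too. We still have $f(0,k(0))=0$, since otherwise $V$ would decrease from the value $0$ along a solution leaving the origin. A held solution with $x(t_i)\ne0$ cannot have $x=\dot x=0$ at any time, by uniqueness. So the zeros of $x$ are isolated, and (\ref{eq:W}) holds outside a locally finite set of times, which is all that the proof requires.
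\end{remark}

\section{The Linear Case}
\label{sec:3}

Let $f(x,u)=Ax+Bu$ and $k(x)=Kx$, and let $P$, $Q$ be symmetric positive definite matrices with
$$
(A+BK)^\top P+P(A+BK)=-Q.
$$
For such systems, \cite{girard2015} takes $V(x)=x^\top Px$ and uses (\ref{eq:eta}), (\ref{eq:dynamic}) with
\begin{equation}
\label{eq:glin}
g(x,e)=\sigma x^\top Qx-2x^\top PBKe,\qquad \beta(\eta)=\lambda\eta\quad(\eta\ge0).
\end{equation}
We keep the standing assumption $x(t_i)\neq0$, and set
$$
a=\|A+BK\|,\quad b=\|BK\|,\quad q=\lambda_{\min}(Q),\quad M=\frac{2\|PBK\|}{\sigma q}.
$$

\subsection{Stability}

The linear counterpart of the main theorem, \cite[Theorem~5]{girard2015}, needs no new argument.

\begin{theorem}
\label{th:lin}
Let $\lambda>0$, $\sigma\in(0,1)$ and $\eta_0,\theta\in\R_0^+$. For every $x(0)\in\R^n$, the execution times defined by (\ref{eq:dynamic}) and (\ref{eq:glin}) satisfy (\ref{eq:tau}) with $L=\max(a,b)$. Moreover, $x(t)\to0$ and $\eta(t)\to0$.
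\end{theorem}

\begin{proof}
The proofs of Lemma~\ref{lem:min} and Theorem~\ref{th:stab} use $g$ only through its continuity, (\ref{eq:diss}) and (\ref{eq:M}). Here the left-hand side of (\ref{eq:diss}) equals $-(1-\sigma)x^\top Qx$, so (\ref{eq:diss}) holds with $\alpha(s)=qs^2$. Since $\|\dot x\|\le a\|x\|+b\|e\|$ and $g(x,e)\ge\sigma q\|x\|(\|x\|-M\|e\|)$, the estimates (\ref{eq:L}) and (\ref{eq:M}) hold with the same $L$ and $M$ for every $r$.
\end{proof}

\subsection{Minimum inter-execution time}

If $a$ and $b$ are kept apart, the length argument again reproduces the bound given by the Riccati equation.

\begin{proposition}
\label{pro:lin}
Under the assumptions of Theorem~\ref{th:lin}, if $BK\ne0$, then for all $i\in\I$,
$$
t_{i+1}-t_i\ge\int_0^1\frac{dv}{a(M+1-v)+bv}=\int_0^1\frac{ds}{aM+(a+b)s+bs^2/M}.
$$
\end{proposition}

\begin{proof}
We may assume that $t_{i+1}$ is finite. With $\ell>0$ as in the proof of Proposition~\ref{pro:length}, let $v(t)=\ell^{-1}\int_{t_i}^t\|\dot x\|$ be the fraction of the arc covered at time $t$. Comparing chords with arcs gives $\|e\|\le v\ell$ and $\|x\|\le(M+1-v)\ell$. Hence $\dot v\le a(M+1-v)+bv$. We divide by the right-hand side, which is positive, and integrate over $[t_i,t_{i+1}]$. The substitution $v=(M+1)s/(M+s)$ gives the second integral.
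\end{proof}

The second integral is the bound in the first case of \cite[Proposition~6]{girard2015}, which is taken there from~\cite{tabuada2007}. For $\lambda<2a$, that proposition also gives larger bounds that depend on the filter. They are not needed for the stability theorems, and we do not reprove them.

\section{Example}
\label{sec:example}

Let $L>0$ and $M>1$ be arbitrary. Consider the scalar plant $\dot x=u$ with $k(x)=-Lx$, and take $V(x)=x^2/L$ and $\sigma=1/M^2$. Since
$$
\nabla V(x)\cdot f(x,k(x+e))=-2x(x+e)\le-x^2+e^2,
$$
we can take $\alpha(s)=\gamma(s)=s^2$. Then $\rho(s)=Ms$, so Theorem~\ref{th:stab} applies, and (\ref{eq:L}) and (\ref{eq:M}) hold with the given $L$ and $M$.

Fix $\beta$ and $\eta_0$, and start from $x(0)=1$. The held solution does not depend on $\theta$, and satisfies
$$
x(t)=1-Lt,\qquad e(t)=Lt,\qquad g(t)=\frac{(1-Lt)^2}{M^2}-(Lt)^2 .
$$
On $[0,1/L]$ we have $\dot\eta\le g\le1$, hence $\eta\le\eta_0+1/L$. For any $t\in(\tau,1/L]$ we have $g(t)<0$, so $t\in E_0$ as soon as $\theta\ge(\eta_0+1/L)/|g(t)|$. Therefore $t_1\to\tau$ as $\theta\to+\infty$. Thus, for $M>1$, no lower bound depending only on $L$ and $M$ can exceed the one in (\ref{eq:tau}).

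\section{Conclusion}

We have derived the stability theorems of~\cite{girard2015}, for nonlinear and for linear systems, from Girard's Lyapunov function and two elementary facts. The signal is non-positive at each event, as one sees at a minimum of the internal variable. Under the Lipschitz estimates (\ref{eq:L}) and (\ref{eq:M}), the speed between two events is then at most $L(1+M)$ times the length travelled. The second fact does not involve the filter, so it applies to any ETM that keeps the state in a region where these estimates hold and fires only when the signal is non-positive.

\end{document}
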